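# A Short Hardness Proof for Blocking Pairs in Matching Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a matching game the players are the vertices of a weighted graph, and they share the weight of a maximum weight matching. Two adjacent players form a blocking pair if their shares add up to less than the weight of their edge. Biró, Kern and Paulusma proved that it is NP-complete to decide whether some imputation has at most $k$ blocking pairs, even if all edge weights equal one. First we give a short proof of this theorem. The reduction adds one leaf to each vertex of a graph, together with $2k$ disjoint triangles, and it is verified by adding two inequalities. Second we note that the same reduction, still with unit weights, gives NP-completeness for planar graphs of maximum degree at most four, and W[1]-hardness with parameter $k$ for general graphs.

## 1 Introduction

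Suppose that three consultants can take on jobs only in pairs, one job per person, and that each job pays one unit. Together they earn one unit, and however they divide it, some two of them would do better on their own. A subsidy of half a unit would remove all complaints. If the three belong to a larger firm, then the firm can pay this subsidy, but only out of the earnings of other pairs, who may complain in turn. How should the firm divide its income so that few pairs complain? We will see that such groups of three suffice to give a short explanation of why this question is hard. We begin with the definitions.

A *cooperative game* $(N,v)$ consists of a finite set $N$ of *players* and a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. For $x\in\mathbb{R}^N$ and $S\subseteq N$ we write $x(S)=\sum_{i\in S}x_i$. The vector $x$ is an *imputation* if $x(N)=v(N)$ and $x_i\ge v(\{i\})$ for every $i\in N$. It belongs to the *core* if moreover $x(S)\ge v(S)$ for every $S\subseteq N$.

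**Matching games.** Take a graph on vertex set $N$, without loops or multiple edges, in which every edge $ij$ has a nonnegative weight $w(ij)$. In the associated *matching game*, $v(S)$ is the largest weight of a matching that uses only vertices of $S$. The game is *simple* if $w\equiv 1$. Single players have value zero, so the imputations are exactly the vectors $x\ge 0$ with $x(N)=v(N)$.

An edge $ij$ is a *blocking pair* of $x$ if $x_i+x_j<w(ij)$, and $B(x)$ denotes the set of these edges. An imputation is in the core exactly when it has no blocking pair, so $|B(x)|$ is a natural measure of instability. In the following problem the game is given by its graph and its rational edge weights.

BLOCKING PAIRS
*Instance:* a matching game $(N,v)$ and a nonnegative integer $k$.
*Question:* is $|B(x)|\le k$ for some imputation $x$ of $(N,v)$?

Biró, Kern and Paulusma [3] gave algorithms for the core and the nucleolus of matching games with nonempty core. They then proved, as their main result, that BLOCKING PAIRS is NP-complete even for simple matching games [3, Theorem 7]; see also the journal version [4]. This theorem is our subject.

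The proof in [3] reduces from INDEPENDENT SET on 3-regular graphs. Given an $n$-vertex graph and an integer $k$, it attaches $2n$ leaves to every vertex and adds $2(n-k)$ odd cliques, each on more than $2n^2$ vertices. An inductive lemma shows that an underpaid clique contains many blocking pairs. Three claims then put an optimal imputation into a normal form, from which an independent set is obtained by means of regularity.

Könemann, Larson and Steiner [12] later gave a constant-factor approximation algorithm for the unit-weight problem on sparse graphs, such as planar graphs. For other complexity results on matching games we refer to the survey [1].

**Connection to stable roommates and stabilizers.** Two related problems are also known to be NP-hard. Biró, Bomhoff, Golovach, Kern and Paulusma [2] minimize the number of blocking pairs when each matched pair must split the weight of its own edge and unmatched players receive nothing. Bock et al. [5] delete as few edges as possible to obtain a simple matching game with nonempty core. Neither problem allows value to pass from one component of the graph to another. BLOCKING PAIRS does, and both the proof in [3] and ours depend on this.

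**Results and organization.** In Section 2 we prove the theorem of Biró, Kern and Paulusma in full. The plan of the reduction is theirs: start from INDEPENDENT SET, fix the matching number by attaching leaves, and add odd components that need a subsidy. The use of a single leaf per vertex with the bound $k$ appears, as we recall it, in the reduction of [2], again in combination with large odd cliques.

What we change is that the subsidy is never enforced. Our odd components are triangles, which an imputation is free to underpay. Each half unit withheld from them costs at least one blocking pair, and this suffices for a direct count that is valid for every imputation. Thus the large cliques, the induction, the normal form and the regularity assumption all disappear.

In Section 3 we derive two stronger hardness statements from the same construction, and in Section 4 we pose two questions.

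## 2 The Hardness of Blocking Pairs

A set of vertices is *independent* if no two of them are adjacent. The problem INDEPENDENT SET asks whether a given graph has an independent set of a given size $k$. It is NP-complete by Karp [10], and this is the only result that our hardness proof uses. For membership in NP we use that maximum weight matchings [8] and the feasibility of rational linear programs [11] can be determined in polynomial time. We write $[P]$ for $1$ if the statement $P$ holds and for $0$ otherwise.

**Theorem 1 ([3]).** BLOCKING PAIRS *is* NP-*complete, and it remains so when restricted to simple matching games.*

*Proof.* A certificate for a yes-instance is a set $F$ of at most $k$ edges for which the linear system
$$x\ge 0,\qquad x(N)=v(N),\qquad x_i+x_j\ge w(ij)\ \text{ for all edges } ij\notin F$$
is feasible. Hence the problem is in NP.

Let $G=(V,E)$ and $k$ form an instance of INDEPENDENT SET, where we may assume that $1\le k\le n=|V|$. For each $u\in V$ we add a new vertex $u'$ and the *pendant edge* $uu'$. We also add $2k$ triangles as new components, and we let $T$ be the set of their $6k$ vertices. Call the resulting graph $G'$, and let $(N,v)$ be the simple matching game on $G'$. The pendant edges match all vertices outside $T$, and each triangle contributes one edge to a maximum matching. Therefore
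$$v(N)=n+2k.$$
As $G'$ can be built in polynomial time, it suffices to prove the equivalence of the following two statements.

(i) $G$ has an independent set of size $k$.

(ii) $(N,v)$ has an imputation $x$ with $|B(x)|\le k$.

"(i) ⇒ (ii)" Let $U$ be an independent set of size $k$. Set $x\equiv 1$ on $V\setminus U$, $x\equiv\frac12$ on $T$, and $x\equiv 0$ elsewhere. Then $x(N)=(n-k)+3k=v(N)$, so $x$ is an imputation. Every edge of $G$ has an end in $V\setminus U$, so the only blocking pairs are the $k$ edges $uu'$ with $u\in U$.

"(ii) ⇒ (i)" Let $x$ be as in (ii), and put $L=\{u\in V \mid x_u<\frac12\}$. Suppose that $B(x)$ consists of $a$ edges of $G$, $b$ pendant edges and $c$ triangle edges.

Summing $x_i+x_j$ over the $6k$ triangle edges $ij$ counts each vertex of $T$ twice. All terms are nonnegative, and $6k-c$ of them are at least $1$. Hence
$$2x(T)\ \ge\ 6k-c. \tag{1}$$

Next, every $u\in V$ satisfies
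$$2(x_u+x_{u'})\ \ge\ 2-[uu'\in B(x)]-[u\in L].$$
Indeed, the left-hand side is at least $2$ if $uu'\notin B(x)$, at least $1$ if $u\notin L$, and at least $0$ in any case. Summing over $V$ gives
$$2x(N\setminus T)\ \ge\ 2n-b-|L|. \tag{2}$$

We add (1) and (2). Since $2x(N)=2n+4k$, we obtain $|L|\ge 2k-b-c$.

Every edge of $G$ with both ends in $L$ is a blocking pair, so there are at most $a$ such edges. Deleting one end of each of them from $L$ leaves an independent set of size at least
$$|L|-a\ \ge\ 2k-(a+b+c)\ =\ 2k-|B(x)|\ \ge\ k. \qquad\square$$

## 3 Planar Graphs and Few Blocking Pairs

For fixed $k$, BLOCKING PAIRS can be solved in polynomial time by trying all certificates $F$, as observed in [3]. The degree of this polynomial grows linearly with $k$. Our reduction leaves $k$ unchanged, which lets us show that such growth is unavoidable under the Exponential Time Hypothesis (ETH). The reduction also preserves planarity. We need the following known results, of which the first is stated in [9] for the complementary vertex cover problem.

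**Theorem 2 ([9]).** INDEPENDENT SET *is* NP-*complete for planar graphs of maximum degree at most three.*

**Theorem 3 ([6,7]).** INDEPENDENT SET *is* W[1]-*hard with parameter $k$. Unless ETH fails, it cannot be solved in $f(k)\,n^{o(k)}$ time on $n$-vertex graphs for any computable function $f$.*

**Corollary 1.** *The following statements hold for simple matching games.*

(a) BLOCKING PAIRS *is* NP-*complete for planar graphs of maximum degree at most four.*

(b) *For general graphs,* BLOCKING PAIRS *is* W[1]-*hard with parameter $k$. Unless ETH fails, it cannot be solved in $f(k)\,|N|^{o(k)}$ time for any computable function $f$.*

*Proof.* Consider the reduction in the proof of Theorem 1. If $G$ is planar with maximum degree at most three, then $G'$ is planar with maximum degree at most four. So (a) follows from Theorem 2. For every $G$, the two instances have the same parameter $k$, and $|N|=2n+6k\le 8n$. So (b) follows from Theorem 3. $\square$

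## 4 Future Research

Our argument leaves two questions on simple matching games unanswered. First, is BLOCKING PAIRS still NP-complete for graphs of maximum degree three? The pendant edges raise the maximum degree by one, so this would need a different construction. Second, is the problem fixed-parameter tractable with parameter $k$ on planar graphs? The two parts of Corollary 1 cannot be combined to rule this out, because INDEPENDENT SET is fixed-parameter tractable on planar graphs.

## References

1. Benedek, M., Biró, P., Johnson, M., Paulusma, D., Ye, X.: The complexity of matching games: a survey. J. Artif. Intell. Res. 77, 459–485 (2023)
2. Biró, P., Bomhoff, M., Golovach, P.A., Kern, W., Paulusma, D.: Solutions for the stable roommates problem with payments. Theoret. Comput. Sci. 540–541, 53–61 (2014)
3. Biró, P., Kern, W., Paulusma, D.: On solution concepts for matching games. In: TAMC 2010. LNCS, vol. 6108, pp. 117–127. Springer, Heidelberg (2010)
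4. Biró, P., Kern, W., Paulusma, D.: Computing solutions for matching games. Internat. J. Game Theory 41, 75–90 (2012)
5. Bock, A., Chandrasekaran, K., Könemann, J., Peis, B., Sanità, L.: Finding small stabilizers for unstable graphs. Math. Program. 154, 173–196 (2015)
6. Chen, J., Huang, X., Kanj, I.A., Xia, G.: Strong computational lower bounds via parameterized complexity. J. Comput. System Sci. 72, 1346–1367 (2006)
7. Downey, R.G., Fellows, M.R.: Fixed-parameter tractability and completeness II: on completeness for W[1]. Theoret. Comput. Sci. 141, 109–131 (1995)
8. Edmonds, J.: Maximum matching and a polyhedron with 0,1-vertices. J. Res. Nat. Bur. Standards 69B, 125–130 (1965)
9. Garey, M.R., Johnson, D.S.: The rectilinear Steiner tree problem is NP-complete. SIAM J. Appl. Math. 32, 826–834 (1977)
10. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum, New York (1972)
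11. Khachiyan, L.G.: A polynomial algorithm in linear programming. Soviet Mathematics Doklady 20, 191–194 (1979)
12. Könemann, J., Larson, K., Steiner, D.: Network bargaining: using approximate blocking sets to stabilize unstable instances. arXiv:1207.6683 (2012)
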